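# On the Algebraic Degree Needed to Improve the Error Exponent of the Tangential-Sphere Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tangential-sphere bound (TSB) on the maximum-likelihood decoding error probability of binary linear codes over the AWGN channel restricts the union bound to a circular cone. We study what is gained by replacing the cone with a region defined by a single polynomial inequality. For block length $n$ and bounds which depend only on the distance spectrum, no region of degree $o(\sqrt n)$ improves the error exponent of the TSB, for any ensemble. The order $\sqrt n$ is sharp: for random linear codes, a region of degree $O(\sqrt n)$ reproduces the random coding exponent, which strictly exceeds that of the TSB between the critical rate and capacity. For these codes, we also show that the largest rate at which a bound of fixed degree $D$ vanishes is below capacity by $\exp\{-(\pi+o(1))\sqrt{DN_0/E_{\rm s}}\}$, as $D\to\infty$ at a fixed SNR.

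## 1 Introduction

The union bound on the error probability of maximum-likelihood (ML) decoding is uninformative near capacity. Many of its replacements (see [12]) start from Gallager's inequality [4]

$$\Pr(\text{error})\le \Pr(\mathbf y\notin\mathcal R)+\Pr(\text{error},\ \mathbf y\in\mathcal R),\tag{1}$$

where $\mathbf y$ is the received vector and $\mathcal R$ is a region of the observation space. Poltyrev's tangential-sphere bound (TSB) [11] takes a circular cone for $\mathcal R$, and applies the union bound to the last term. Its error exponent, which Divsalar [3] evaluated for general ensembles, falls short of the random coding exponent.

Both ingredients of the TSB have been examined. Yousefi, Khandani and Mehrabian [17, 18] replace the union bound by Hunter's inequality [6]. Twitto and Sason [15] show that the resulting bounds, which retain the cone, also retain its exponent. As for the region, Yousefi and Khandani [16] prove that the cone is optimal among regions with rotational symmetry about the transmitted signal. On the other hand, the regions behind Gallager's bounds [4, 5], which are defined by transcendental functions, do give the random coding exponent.

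These results leave open how complicated a region must be in order to beat the cone. The cone involves only the first two empirical moments of $\mathbf y$, so one might expect cubic or quartic surfaces to recover part of the loss. We show that this is false for the exponent. For regions defined by one polynomial inequality, with no symmetry assumed, we prove the following.

1. Every distance-spectrum bound with a region of degree $o(\sqrt n)$ is at least $e^{-o(n)}$ times the TSB. For individual codes, this remains true when Hunter's inequality is used as well (Theorem 1).
2. For random linear codes, degree $O(\sqrt n)$ gives the random coding exponent (Theorem 2). Between the critical rate and capacity, almost every linear code requires degree of order $\sqrt n$ for this, even if the region is tailored to the code (Corollary 1).
3. For random linear codes, fixed degrees do enlarge the range of rates where the bound vanishes. We determine the remaining gap to capacity, including the constant in its exponent (Theorem 3).

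The reason for the first result is that a few large noise samples can change the higher moments at a negligible exponential cost. The proof combines moment matching with standard hypercontractive arguments [10]. Moment matching is used by Diakonikolas, Kane, Liu and Pittas [2] against polynomial threshold tests, in a different problem with constant error probabilities. Our construction for the second result is in the spirit of the threshold polynomials of [1, 8].

Section 2 defines the bounds, Section 3 derives the results, and Section 4 concludes. Four technical proofs are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Assumptions and Notation

We consider antipodal signaling over the AWGN channel with fixed $c=E_{\rm s}/N_0>0$, and set $\mu=\sqrt{2c}$. The all-zero codeword is sent, and $y_1,\dots,y_n$ are normalized to be i.i.d. $\mathcal N(\mu,1)$, with density $\varphi$. Unless otherwise indicated, $\Pr$ and $\mathbb E$ refer to this law. The pairwise error event of a nonzero $\mathbf x\in\{0,1\}^n$ is $E_{\mathbf x}=\{\langle\mathbf x,\mathbf y\rangle\le0\}$.

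All codes are binary, linear and of positive dimension. An ensemble, which may consist of one code, has average distance spectrum $\{A_h\}$ and average ML error probability $P_{\rm e}$. Rates are in nats. The symbols $K,K',\dots$ denote positive constants which do not depend on $n$.

### 2.2 Bounds Associated with a Region

For a code $\mathcal C$, inequality (1) and the union bound give

$$G_{\mathcal C}(\mathcal R)=\Pr(\mathbf y\notin\mathcal R)+\sum_{\mathbf x\in\mathcal C\setminus\{\mathbf 0\}}\Pr(E_{\mathbf x},\ \mathbf y\in\mathcal R).$$

Let $p_h(\mathbf y)$ be the fraction of the vectors $\mathbf x$ of weight $h$ for which $E_{\mathbf x}$ occurs. Averaging over the ensemble and over all permutations of the code coordinates gives the distance-spectrum bound

$$G(\mathcal R)=\Pr(\mathbf y\notin\mathcal R)+\mathbb E[1_{\mathcal R}N],\qquad N(\mathbf y)=\sum_{h=1}^nA_hp_h(\mathbf y).\tag{2}$$

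The permutations have no effect when $\mathcal R$ is permutation invariant, as the cone is.

For a single code, order the nonzero codewords arbitrarily, and assign an earlier partner $\hat{\mathbf x}$ to each codeword $\mathbf x$ but the first. Hunter's inequality allows us to replace $E_{\mathbf x}$ by $E_{\mathbf x}\cap E_{\hat{\mathbf x}}^{\rm c}$. We denote the resulting bound, again averaged over permutations, by $G_{\rm H}(\mathcal R)$. Both $G$ and $G_{\rm H}$ are at least $P_{\rm e}$. With $Q$ the Gaussian tail function,

$$P_{\rm e}\ge Q(\mu\sqrt n)=e^{-cn-o(n)},\qquad \frac{A_hQ(\mu\sqrt h)}{\binom nh}\le P_{\rm e}\le\mathbb E\min(1,N).\tag{3}$$

**Definition 1.** A region has *degree at most $D$* if it equals $\{f\ge0\}$ or $\{f\ge0,\ \sum_iy_i>0\}$, where $f$ is a real polynomial in $y_1,\dots,y_n$ of total degree at most $D$.

### 2.3 Tangential-Sphere Bound

Let $m=\frac1n\sum_iy_i$ and $v=\frac1n\sum_i(y_i-m)^2$. The TSB is the infimum of $G$ over the cones $\{m>0,\ v\le m^2\tan^2\theta\}$, which have degree 2. Letting $\theta\to0$ shows that $\mathrm{TSB}\le1$.

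Given $(m,v)$, the vector $\mathbf y-m\mathbf 1$ is uniform on a sphere. For $m>0$, the conditional probability $S_h$ of a pairwise error of weight $h$ is therefore the measure of a spherical cap. It is nondecreasing in $v/m^2$, and

$$S_h\le\Big[1-\frac h{n-h}\frac{m^2}v\Big]_+^{(n-2)/2}\quad(h<n),\qquad S_n=0.\tag{4}$$

Choosing the cone $\{m>0,\ \sum_hA_hS_h\le1\}$, as in [9], gives

$$\mathrm{TSB}\le Q(\mu\sqrt n)+\sum_h\mathbb E\big[1_{m>0}\min(1,A_hS_h)\big].\tag{5}$$

The variables $m\sim\mathcal N(\mu,1/n)$ and $nv\sim\chi^2_{n-1}$ are independent. Uniformly on compact subsets of $\mathbb R\times(0,\infty)$, the density of $(m,v)$ is $e^{-n\kappa(m,v)+o(n)}$, where

$$\kappa(m,v)=\tfrac12\big[(m-\mu)^2+v-1-\ln v\big]$$

is the divergence of $\mathcal N(m,v)$ from $\mathcal N(\mu,1)$. For $0<\delta<1$ we write

$$v'=v-\frac{\delta m^2}{1-\delta},\qquad J=\frac12\ln\frac v{v'}\quad(\text{if }v'>0).\tag{6}$$

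### 2.4 Random Linear Codes

The random ensemble of rate $R$ is uniform over the subspaces of dimension $k=\lfloor nR/\ln2\rfloor$, so $A_h=\binom nh\frac{2^k-1}{2^n-1}$. The random coding exponent [5] is $E_{\rm r}(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}$, where

$$E_0(\rho)=\rho\ln2-\ln\mathbb E\big(1+e^{-2\mu y/(1+\rho)}\big)^\rho.\tag{7}$$

The function $E_0$ is concave. The capacity is $C=E_0'(0)$, and the critical rate is $R_{\rm cr}=E_0'(1)$.

## 3 The Error Exponents of Bounds with Algebraic Regions

### 3.1 Regions of Degree $o(\sqrt n)$

The first lemma transfers the sign of a polynomial between two product measures.

**Lemma 1.** Let the densities $q,q'$ have equal moments up to order $D$. Let $f$ have degree at most $D$, and suppose that $\|f\|_{L^4(q^n)}$ and $\|f\|_{L^2(q'^n)}$ are at most $B^D\|f\|_{L^2(q^n)}$. If $q^n(f<0)\le B^{-4D}/16$, then $q'^n(f\ge0)\ge B^{-6D}/4$.

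*Proof.* We may assume $\|f\|_{L^2(q^n)}=1$. Hölder's inequality gives $\|f\|_{L^1(q^n)}\ge B^{-2D}$, so
$$\mathbb E_{q'}f=\mathbb E_qf\ge B^{-2D}-2\sqrt{q^n(f<0)}\ge B^{-2D}/2.$$
On the other hand, $\mathbb E_{q'}f\le B^D\sqrt{q'^n(f\ge0)}$. □

The next two lemmas, proved in Appendices A.1 and A.2, supply suitable densities. Put
$$\chi(y)=e^{-y^2/\sqrt n},\qquad V(y)=\sqrt{|y|}+y^2/\sqrt n.$$

**Lemma 2.** If a density $q$ satisfies $A^{-1}e^{-V}\le q\le Ae^{-V}$, then $\|f\|_{L^4(q^n)}\le B^D\|f\|_{L^2(q^n)}$ for all polynomials $f$ of degree at most $D$. The constant $B\ge1$ depends only on $A$.

**Lemma 3.** Let $g,g'$ be finite mixtures of Gaussian densities with the same mean and variance, and let $L_n=o(\sqrt n)$. For every $0<\epsilon<1$ there is a function $b$, independent of $n$, with
$$\epsilon e^{-\sqrt{|y|}}\le b\le\min\{K,\ K_\epsilon e^{-\sqrt{|y|}}\},\qquad\int(1+y^2)\,b\le K\epsilon,$$
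where $K$ does not depend on $\epsilon$, which has the following property. For all large $n$ there is $b_n$ with $\frac\epsilon2e^{-\sqrt{|y|}}\le b_n\le2b$ such that $\chi(g+b_n)$ and $\chi(g'+b)$ have the same moments of orders $0,\dots,L_n$.

We now show that a likely region of low degree cannot exclude a Gaussian mixture which has the mean and variance of a likely Gaussian.

**Lemma 4.** Let $(t_a)$ be a probability vector on a finite set of labels. Let the mixture $\sum_at_a\mathcal N(m_a,v_a)$, with all $v_a>0$, have mean $m>0$ and variance $v$, and put $\kappa'=\sum_at_a\kappa(m_a,v_a)$. Let $\boldsymbol\ell$ be independent of $\mathbf y$ and uniform on a type class of label sequences, whose type tends to $(t_a)$.

Suppose that $\mathcal R_n$ has degree at most $D_n=o(\sqrt n)$, and that $\Pr(\mathbf y\notin\mathcal R_n)\le e^{-n(\kappa(m,v)+\gamma)}$ for a fixed $\gamma>0$. Then, for every $\eta>0$ and all large $n$,

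$$\Pr\Big(\mathbf y\in\mathcal R_n,\ \Big|\frac1n\sum_{i:\ell_i=a}y_i-t_am_a\Big|\le\eta\ \text{ for all }a\Big)\ge e^{-n(\kappa'+\eta)}.\tag{8}$$

*Proof.* Reducing $\eta$ strengthens the claim. We may thus assume that $\eta<\gamma$, and that the constraints on the sums in (8) force $\sum_iy_i>0$. Let $f$ be the polynomial which defines $\mathcal R_n$.

*Step 1: Auxiliary densities.* Let $g$ and $g_a$ be the densities of $\mathcal N(m,v)$ and $\mathcal N(m_a,v_a)$. Apply Lemma 3 with $g'=\sum_at_ag_a$ and $L_n=2D_n$, and set
$$q(y)=\chi(g+b_n)/Z_n,\qquad q'(a,y)=t_a\chi(g_a+b)/Z_n.$$
The common normalizer $Z_n$ tends to $1+\int b$, so $Z_n\ge1$ for large $n$. The density $q$ and the $y$-marginal of $q'$ have equal moments up to order $2D_n$.

Let $\Lambda=\ln\frac{g+2b}\varphi$ and $\Lambda_a=\ln\frac{g_a+b}\varphi$, so that
$$q\le\varphi e^\Lambda,\qquad q'(a,\cdot)\le t_a\varphi e^{\Lambda_a}.\tag{9}$$
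Both $|\Lambda|$ and $|\Lambda_a|$ are at most $K(1+y^2)$, uniformly in $\epsilon$. Since $\ln(1+x)\le x$, we have $\int g\Lambda\le\kappa(m,v)+2\int b$, and similarly for $\Lambda_a$. Moreover, $\int(1+y^2)|q-g|$ and $\int(1+y^2)|q'(a,\cdot)-t_ag_a|$ are at most $K\epsilon+o(1)$. We can therefore fix $\epsilon$ so that, for large $n$,
$$\mathbb E_q\Lambda\le\kappa(m,v)+\tfrac\eta4,\qquad\mathbb E_{q'}\Lambda_\ell\le\kappa'+\tfrac\eta4,\qquad\big|\mathbb E_{q'}[y1_{\ell=a}]-t_am_a\big|\le\tfrac\eta4.$$
With $\epsilon$ fixed, $q$ satisfies Lemma 2 and $q'\le Ae^{-V}$, where $A$ does not depend on $n$.

*Step 2: Concentration.* Let $F$ be centered under $q$ or $q'$, with $|F|\le K'(1+y^2)$. For $\lambda=\pm1/(K'\sqrt n)$, the inequality $e^x\le1+x+x^2e^{|x|}$ and the bound $Ae^{-V}$ on the density give $\mathbb Ee^{\lambda F}\le1+O(1/n)$. By Chernoff's bound, the average of $n$ independent copies of $F$ exceeds any fixed positive level in absolute value with probability $e^{-\Omega(\sqrt n)}$.

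*Step 3: Transfer.* By (9) and Step 2,
$$q^n(f<0)\le e^{n(\kappa(m,v)+\eta/2)}\Pr(f<0)+e^{-\Omega(\sqrt n)}=e^{-\Omega(\sqrt n)}.$$
As $D_n=o(\sqrt n)$, Lemmas 1 and 2 give $q'^n(f\ge0)\ge e^{-o(\sqrt n)}$.

*Step 4: Return to the channel.* Let $\mathcal T$ consist of the pairs $(\boldsymbol\ell,\mathbf y)$ which satisfy the following conditions:

- the type of $\boldsymbol\ell$ is within $n^{-1/8}$ of the label marginal of $q'$, which tends to $(t_a)$;
- $\sum_i\Lambda_{\ell_i}(y_i)\le n(\kappa'+\eta/2)$ and $\|\mathbf y\|^2\le Kn$, for a large $K$;
- the constraints on the sums in (8) hold with $\eta/2$.

By Hoeffding's inequality and Step 2, $q'^n(\mathcal T^{\rm c})=e^{-\Omega(\sqrt n)}$. Hence $q'^n(\mathcal T,\ f\ge0)\ge e^{-o(\sqrt n)}$. On $\mathcal T$, (9) bounds the joint density by $e^{n(\kappa'+\eta/2)+o(n)}\varphi^n(\mathbf y)$ divided by the size of the given type class.

Map each $\boldsymbol\ell$ which satisfies the first condition to a member of that class at Hamming distance $o(n)$. This map is at most $e^{o(n)}$-to-one. By the Cauchy–Schwarz inequality, it changes each sum by $o(n)$ on $\mathcal T$. Thus $q'^n(\mathcal T,\ f\ge0)$ is at most $e^{n(\kappa'+\eta/2)+o(n)}$ times the left side of (8). □

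**Lemma 5.** Let $h/n\to\delta\in(0,1)$, and fix $m>0$ and $v$ with $v'>0$ in (6). For regions of degree $o(\sqrt n)$,

$$G(\mathcal R_n)\ge e^{-n\kappa(m,v)-o(n)}\min\{1,A_he^{-nJ}\}.\tag{10}$$

The same holds for $G_{\rm H}$, for codes with $d_{\min}=\Omega(n)$ and $A_h\ge2$.

*Proof.* Suppose that along a subsequence $G\le e^{-n(\kappa(m,v)+\gamma)}\min\{1,A_he^{-nJ}\}$ with $\gamma>0$. In particular, $\Pr(\mathbf y\notin\mathcal R_n)\le e^{-n(\kappa(m,v)+\gamma)}$.

Take as labels the bits of a uniformly chosen vector of weight $h$, and let
$$m_1=0,\qquad m_0=\frac m{1-\delta},\qquad v_0=v_1=v'.$$
The mixture has mean $m$ and variance $v$, and $\kappa'=\kappa(m,v)+J$. Now make $m_1$ negative, but so close to zero that $\kappa'$ and the value of $\kappa$ for the mixture change by less than $\gamma/4$. For small $\eta$, the event in (8) implies a pairwise error. Lemma 4 gives $\mathbb E[1_{\mathcal R_n}p_h]\ge e^{-n(\kappa(m,v)+J+\gamma/2)}$, a contradiction.

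For $G_{\rm H}$, at least $A_h/(2(n+1)^3)$ pairs $(\mathbf x,\hat{\mathbf x})$ with $\mathbf x$ of weight $h$ share one joint type. Use the labels $(x_i,\hat x_i)$, and pass to a subsequence on which this type converges. Assign means and variances as above, according to the first bit.

Since $\mathbf x$, $\hat{\mathbf x}$ and their sum all have weight $\Omega(n)$, at least two of $t_{01},t_{10},t_{11}$ are positive. The forms $t_{10}m_{10}+t_{11}m_{11}$ and $t_{01}m_{01}+t_{11}m_{11}$ are therefore linearly independent. The first equals zero and the second is nonnegative, so an arbitrarily small change of the means makes the first negative and the second positive. The event in (8) then implies $E_{\mathbf x}\cap E_{\hat{\mathbf x}}^{\rm c}$, and the same contradiction follows. □

We now state the main result.

**Theorem 1. (No region of degree $o(\sqrt n)$ improves the error exponent of the TSB)** For every sequence of ensembles of binary linear codes, and every sequence of regions $\mathcal R_n$ of degree $o(\sqrt n)$,
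$$G(\mathcal R_n)\ge e^{-o(n)}\,\mathrm{TSB}.$$
For every sequence of individual codes, the same holds for $G_{\rm H}(\mathcal R_n)$, with any ordering and any partners.

*Proof.* Suppose that along a subsequence the bound is at most $e^{-\gamma n}\mathrm{TSB}$, with $\gamma>0$. By (3), the first term of (5) is then negligible. Hence, for some $h=h_n$,

$$\mathrm{TSB}\le2n\,\mathbb E\big[1_{m>0}\min(1,A_hS_h)\big]\le2nA_hQ(\mu\sqrt h).\tag{11}$$

Comparison with (3) gives $\binom nh\ge e^{\gamma n}/(2n)$, so we may assume that $h/n\to\delta\in(0,1)$. For an individual code, $P_{\rm e}\ge Q(\mu\sqrt h)$ similarly gives $A_h\ge2$. Also $Q(\mu\sqrt{d_{\min}})\le P_{\rm e}\le e^{-\gamma n}$ gives $d_{\min}=\Omega(n)$.

There is a compact subset of $\mathbb R\times(0,\infty)$ outside which $(m,v)$ lies with probability at most $e^{-(c+1)n}$. This is negligible in (11). Bound the remaining integral by its largest integrand, up to a factor $e^{o(n)}$. Pass to a subsequence on which nearly maximizing points converge to some $(m,v)$ with $m\ge0$. Here $v'>0$, since otherwise (4) and $A_h\le2^n$ would make the TSB superexponentially small. By (4),
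$$\mathrm{TSB}\le e^{-n\kappa(m,v)+o(n)}\min\{1,A_he^{-nJ}\}.$$
By continuity, we may take $m>0$ at the cost of a factor $e^{\gamma n/2}$. This contradicts Lemma 5. □

**Remark 1.** Only one weight enters the proof, so Theorem 1 also applies when each weight has its own region, as in [3]. For individual codes, the improved TSB of [18] is an upper bound on $G_{\rm H}$ with a cone. The corresponding statement of [15] is thus a case of degree 2.

### 3.2 Regions of Degree $O(\sqrt n)$

For $\alpha,\lambda>0$ and $0<s\le2\mu$, put
$$\psi(y)=\ln(1+\lambda e^{-sy}),\qquad\Psi(\mathbf y)=\ln\alpha+\sum_i\psi(y_i).$$
The region $\{\Psi\le0\}$ gives bounds of the Gallager and Shulman–Feder type [4, 13]. The next lemma, proved in Appendix A.3, imitates it by a polynomial. The accuracy is allowed to deteriorate when $\mathbf y$ has a large coordinate, and this avoids a logarithmic loss in the degree.

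**Lemma 6.** Fix $K_0\ge1$, and let $\tau(\mathbf y)=\frac14\|\mathbf y\|_\infty^2+\sqrt n$. For large $n$ there is a symmetric polynomial $f$ of degree $O(\sqrt n)$ such that, whenever $\|\mathbf y\|_\infty\le K_0\sqrt n$,
$$f\ge0\ \Rightarrow\ \Psi\le\tau,\qquad f<0\ \Rightarrow\ \Psi\ge-\tau.$$
The constants depend only on $c$ and $K_0$.

**Theorem 2. (Degree $O(\sqrt n)$ reproduces the random coding exponent)** There is $K=K(c)$ such that, for large $n$ and all $\alpha,\lambda,s$ as above, some permutation-invariant region $\mathcal R$ of degree at most $K\sqrt n$ has the following property. Every ensemble with $A_h\le\alpha\lambda^h\binom nh$ for all $h\ge1$ satisfies

$$G(\mathcal R)\le e^{K\sqrt n}\,\alpha^\rho\big[\mathbb E(1+\lambda e^{-sy})^\rho\big]^n,\qquad0\le\rho\le1.\tag{12}$$

In particular, the random ensemble admits such a region with $G(\mathcal R)\le e^{-nE_{\rm r}(R)+K\sqrt n}$.

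*Proof.* We have

$$N(\mathbf y)\le\alpha\sum_{\mathbf x}\lambda^{|\mathbf x|}e^{-s\langle\mathbf x,\mathbf y\rangle}=e^{\Psi(\mathbf y)}.\tag{13}$$

Take $\mathcal R=\{f\ge0\}$ from Lemma 6. On the cube $\|\mathbf y\|_\infty\le K_0\sqrt n$, the lemma gives $1_{\mathcal R^{\rm c}}+1_{\mathcal R}N\le e^{\rho\Psi+\tau}$. Since $\psi$ is $2\mu$-Lipschitz, $\mathbb Ee^{\rho\psi+y^2/4}\le K'\mathbb Ee^{\rho\psi}$ with $K'=K'(c)$. Using $e^\tau\le e^{\sqrt n}\sum_ie^{y_i^2/4}$, we find that the cube contributes at most $K'ne^{\sqrt n}\mathbb Ee^{\rho\Psi}$ to (2).

Outside the cube, the integrand is at most $2^n$. For large $K_0=K_0(c)$, this part contributes at most $Q(\mu\sqrt n)$, which does not exceed $\mathbb Ee^{\rho\Psi}$ by (3) and (13). This proves (12). For the last claim, take $\alpha=2^{k-n}$, $\lambda=1$ and $s=2\mu/(1+\rho)$, and use (7). □

For typical codes, the averaging over permutations can be dispensed with.

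**Corollary 1.** Fix $R_{\rm cr}<R<C$ and $D_n=o(\sqrt n)$. There is $\gamma=\gamma(R,c)>0$ such that the TSB of the random ensemble is at least $e^{-n(E_{\rm r}(R)-\gamma)}$ for large $n$. With probability tending to one, a code $\mathcal C$ from this ensemble has both of the following properties.

(a) Every region of degree at most $D_n$, even one chosen with knowledge of $\mathcal C$, satisfies $G_{\mathcal C}(\mathcal R)\ge e^{-o(n)}\mathrm{TSB}$.

(b) Some region of degree at most $K\sqrt n$ satisfies $G_{\mathcal C}(\mathcal R)\le e^{-nE_{\rm r}(R)+O(\sqrt n)}$.

*Proof.* Choose $0<\rho<1$ with $E_0'(\rho)=R$, and let $\lambda=1$ and $s=2\mu/(1+\rho)$. Let $Y$ have density proportional to $\varphi e^{\rho\psi}$, and let $X$ be a bit with $\Pr(X=1\mid Y)=1/(1+e^{sY})$.

Given $X=1$, the density of $Y$ is proportional to $e^{-y^2/2}\cosh^{\rho-1}(sy/2)$, which is even. Hence $\mathbb E[XY]=0$ and $\mathbb EY>0$. Differentiating (7) now gives
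$$R=\ln2-\mathbb E\psi(Y)=\ln2-H(X|Y).$$
The divergence of the law of $Y$ from $\varphi$ is then $E_0(\rho)-\rho R=E_{\rm r}(R)$.

Let $\delta=\mathbb EX$, and let $m,v$ be the mean and variance of $Y$. Then $v'=\mathbb E\operatorname{Var}(Y|X)$, and for $h=\lfloor\delta n\rfloor$ we have $A_h=e^{nr+o(n)}$ with $r=I(X;Y)$. Writing $\mathsf h$ for differential entropy,
$$\kappa(m,v)=E_{\rm r}(R)-\big[\tfrac12\ln(2\pi ev)-\mathsf h(Y)\big],$$
$$\kappa(m,v)+J-r=E_{\rm r}(R)-\big[\tfrac12\ln(2\pi ev')-\mathsf h(Y|X)\big].$$
Both brackets are positive, because $Y$ is not Gaussian, either unconditionally or given $X=1$. Lemma 5, applied to the cones, proves the claim about the TSB.

Let $N_{\mathcal C}(\mathbf y)$ count the nonzero codewords for which $E_{\mathbf x}$ occurs. Over the ensemble it has mean $N(\mathbf y)$. Its variance is at most $N(\mathbf y)$, since the memberships of two distinct nonzero vectors are negatively correlated. Let $W=\mathbb E_{\mathbf y}[N/2-N_{\mathcal C}]_+$. By Chebyshev's inequality and (13), the ensemble average of $W$ is at most
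$$2\,\mathbb E\min(1,N)\le2e^{-nE_{\rm r}(R)}.$$
Thus $W\le ne^{-nE_{\rm r}(R)}$ with probability tending to one, and this is exponentially smaller than the TSB. Since $G_{\mathcal C}(\mathcal R)\ge G(\mathcal R)/2-W$ for all regions simultaneously, Theorem 1 gives (a). Theorem 2 and Markov's inequality give (b). □

### 3.3 Regions of Fixed Degree

Theorem 1 permits a bound to vanish subexponentially at rates where the TSB fails. Let $R_D$ be the supremum of the rates at which, for the random ensemble, some regions of degree at most $D$ satisfy $G(\mathcal R_n)\to0$.

**Theorem 3. (The gap to capacity at a fixed degree)** For fixed $c>0$, as $D\to\infty$,
$$C-R_D=\exp\Big\{-(\pi+o(1))\sqrt{D/c}\Big\}.$$

The proof is given in Appendix A.4.

## 4 Summary and Conclusions

The coincidence of exponents found in [15] extends far beyond the cone. Among distance-spectrum bounds defined by one polynomial inequality of degree $o(\sqrt n)$, the TSB has the best exponent for every ensemble. For random linear codes between the critical rate and capacity, order $\sqrt n$ is the least degree which gives any exponential gain. The same order already gives the random coding exponent, which is the reliability function at these rates [5].

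We have not determined the best constant in front of $\sqrt n$. The lower bounds also do not cover general intersections of several polynomial inequalities, the code extension used in [17], or regions tailored to an atypical code.

## Appendix

We use two classical inequalities. If $p$ has degree at most $d$ and $M=\max_{[-T,T]}|p|$, then

$$M\le\frac{(d+1)^2}{2T}\int_{-T}^T|p|,\qquad|p(z)|\le M\Big(1+\frac{2|z|}T\Big)^d\quad(z\in\mathbb C).\tag{A.1}$$

The first follows from the Legendre expansion, and the second from Bernstein's growth estimate.

### A.1 Proof of Lemma 2

Let $p$ be univariate of degree $d\ge1$, and choose $T>0$ with $V(T)=d$. Then $T\ge1/4$, and (A.1) gives $M\le2(d+1)^2Ae^d\|p\|_{L^2(q)}$.

For $|y|=uT$ with $u\ge1$, we have $V(y)\ge d\sqrt u$ and $|p(y)|\le M(3u)^d$. Hence $|p|^4e^{-V/2}\le M^4K^d$ everywhere, where $K=\sup_{u\ge1}(3u)^4e^{-\sqrt u/2}$. Integrating against $Ae^{-V/2}\le Ae^{-\sqrt{|y|}/2}$ gives $\|p\|_4\le B_0^d\|p\|_2$, with $B_0=B_0(A)\ge1$.

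Let $\pi_j$ be the orthonormal polynomials of $q$, and define $\mathsf T\pi_j=(3B_0)^{-j}\pi_j$. If $p=\sum_{j\ge1}a_j\pi_j$, then
$$\sigma\triangleq\|\mathsf Tp\|_4\le\sum_j3^{-j}|a_j|\le\|p\|_2/2.$$
As $\mathsf Tp$ has mean zero, every constant $a$ satisfies
$$\|a+\mathsf Tp\|_4^4\le a^4+6a^2\sigma^2+4|a|\sigma^3+\sigma^4\le(a^2+4\sigma^2)^2\le\|a+p\|_2^4.$$
So $\mathsf T$ is a contraction from $L^2$ to $L^4$ on polynomials. By Minkowski's integral inequality, so is $\mathsf T^{\otimes n}$ (the usual tensorization, see [10]). Applying it to $(\mathsf T^{\otimes n})^{-1}f$ proves the lemma with $B=3B_0$. □

### A.2 Proof of Lemma 3

Following Ingham [7], choose $a_j\propto j^{-3/2}$ with $\sum_{j\ge1}a_j=1$, and let
$$\mathsf k(y)=\frac{\sin2y}{\pi y}\prod_{j\ge1}\frac{\sin a_jy}{a_jy}.$$
Counting the factors with $a_j|y|\ge2$ gives $|\mathsf k(y)|\le Ke^{-|y|^{2/3}/K}$. The Fourier transform of $\mathsf k$ is the convolution of $1_{[-2,2]}$ with a probability measure on $[-1,1]$. It thus has compact support and equals 1 on $[-1,1]$. In particular, $\mathsf k$ is a Schwartz function.

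Put $\mathsf k_\epsilon(y)=\epsilon\mathsf k(\epsilon y)$, and define
$$\nu=(g'-g)*\mathsf k_\epsilon,\qquad u=g'-g-\nu,\qquad b=|\nu|+\epsilon e^{-\sqrt{|y|}}.$$
The moments of $g'-g$ of orders 0, 1 and 2 vanish, so $g'-g=w'''$ for a Schwartz function $w$. Hence $\nu=w*\mathsf k_\epsilon'''$, and scaling gives $\int(1+y^2)|\nu|\le K\epsilon$. Also $\|\nu\|_\infty\le\|g'-g\|_\infty\|\mathsf k\|_1$, and $|\nu|\le K_\epsilon e^{-\sqrt{|y|}}$ by subadditivity of the square root. This proves the claims about $b$. Note that $\hat u$ is integrable and vanishes on $[-\epsilon,\epsilon]$.

Let $p$ have degree at most $L_n$, and take $T=\epsilon\sqrt n/4$ in (A.1). Then
$$\int|p|e^{-V}\ge Me^{-\epsilon^2\sqrt n/16-o(\sqrt n)},\qquad|p(z)|\le Me^{2L_n|z|/T},$$
where $L_n/T\to0$. For $|\xi|\ge\epsilon$, shift the contour of the Fourier integral of $p\chi$ by $t=\epsilon\sqrt n/2$. This gives
$$|\widehat{p\chi}(\xi)|\le Me^{-\epsilon t+t^2/\sqrt n}\int e^{2L_n(|y|+t)/T-y^2/\sqrt n}\,dy\le Me^{-\epsilon^2\sqrt n/4+o(\sqrt n)}.$$
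By Parseval's identity, $|\int p\chi u|\le o(1)\int|p|e^{-V}$, uniformly in $p$.

The Hahn–Banach theorem now provides $\theta_n$ with $\|\theta_n\|_\infty\to0$ such that $\int p\chi u=\int p\theta_ne^{-V}$ for all these $p$. The function $b_n=b+\nu+\theta_ne^{-\sqrt{|y|}}$ has the required properties once $\|\theta_n\|_\infty\le\epsilon/2$. □

### A.3 Proof of Lemma 6

Since $\psi''$ is $s$ times a logistic density,

$$\psi(y)=\psi(0)+\psi'(0)y+\int\frac{1+i\xi y-e^{i\xi y}}{\xi^2}\,\sigma(\xi)\,d\xi,\qquad\sigma(\xi)=\frac{\xi\,\lambda^{-i\xi/s}}{2\sinh(\pi\xi/s)}.\tag{A.2}$$

Here $|\sigma(\xi)|\le Ke^{-|\xi|/\mu}$, uniformly in $\lambda$ and $s\le2\mu$. Let $\omega,T\ge1$. Delete $e^{i\xi y}$ from the integrand for $|\xi|>\omega$. For $|\xi|\le\omega$, replace it by its Taylor polynomial of degree $\lceil e^2\omega T\rceil$. The result is a real polynomial within $K(e^{-\omega/\mu}+e^{-\omega})$ of $\psi$ on $[-T,T]$.

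Let $T_j=2^jn^{1/4}$ for $0\le j\le L$, where $L$ is the first index with $T_L\ge K_0\sqrt n$. Since $n/T_j^2\le4^{L-j}$, there are polynomials $P_j$ with
$$\max_{[-T_j,T_j]}|P_j-\psi|\le\min\Big\{1,\frac{T_j^2}{256n}\Big\},\qquad\deg P_j\le d_j\triangleq\lceil K_1(L-j+1)T_j\rceil,$$
where $K_1\ge1$. Note that $d_j\ge n^{1/4}$ and $\sum_jd_j=O(\sqrt n)$. Define
$$e_j=\sum_i(P_j-\psi)(y_i),\qquad u_j=\sum_i(2y_i/T_j)^{2d_j},\qquad w_j=\prod_{l<j}u_l,\qquad f=-\sum_{j=0}^Lw_j(\Psi+e_j).$$
Each $\Psi+e_j$ is a polynomial, so $f$ is a symmetric polynomial of degree at most $3\sum_jd_j$.

With $W=\sum_jw_j\ge1$, we have $f=-W(\Psi+\bar e)$, where $\bar e=\sum_je_jw_j/W$. It suffices to show that $|\bar e|\le\tau$ when $M\triangleq\|\mathbf y\|_\infty\le T_L$. There are three kinds of indices.

*Case 1: $T_j<M$.* By (A.1) and the Lipschitz property of $\psi$, $|e_j|\le n^2(3M/T_j)^{d_j}$ for large $n$. As $j<L$, we have $w_j/W\le1/u_j\le(2M/T_j)^{-2d_j}$. The contribution to $|\bar e|$ is at most $n^2(3/4)^{d_j}$.

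*Case 2: $j\ge1$ and $T_j\ge8M$.* Here $w_j/W\le u_{j-1}\le n4^{-d_{j-1}}$, while $|e_j|\le T_j^2/256=O(n)$.

*Case 3: all other $j$.* Here $M\le T_j$, and either $j=0$ or $T_j<8M$. Thus $|e_j|\le T_j^2/256\le\max\{\sqrt n/256,\ M^2/4\}$.

Since $L=O(\ln n)$, the first two cases contribute $o(1)$ in total. Hence $|\bar e|\le\tau$. □

### A.4 Proof of Theorem 3

Take $\lambda=1$ and $s=2\mu$, so that $C=\ln2-\mathbb E\psi$. Let $z=y-\mu$ and $\varrho=\pi/(2\mu)$. Note that $2\varrho\sqrt{2D}=\pi\sqrt{D/c}$. The facts about Hermite polynomials used below are classical [14].

*Lower bound on $R_D$.* Fix $0<\beta<1$, and let $d=\lfloor D/2\rfloor$ and $\omega=2\beta\sqrt d$. With $\mathrm{He}_j$ the monic Hermite polynomials for the standard normal law, put
$$U_t(z)=\sum_{j<d}a_j(t)\mathrm{He}_j(z),\qquad a_j(t)=e^{-t^2/2}(it)^j/j!.$$
The three-term recurrence gives $(\partial_t-iz)U_t=-a_{d-1}(t\,\mathrm{He}_{d-1}+i\,\mathrm{He}_d)$, and $U_0=1$. Let $S=(d\,\mathrm{He}_{d-1}^2+\mathrm{He}_d^2)/d!$, so that $\mathbb ES=2$. For large $d$ and $|t|\le\beta\sqrt d$, integration in $t$ gives
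$$|e^{itz}-U_t|\le\frac{d\,e^{-t^2/2}|t|^d}{\sqrt{d!}}\sqrt S\le t^2e^{-\Omega(d)}\sqrt S.$$
We used here that $e^{-t^2/2}|t|^{d-2}$ increases with $|t|$ in this range, and that $\beta^2e^{1-\beta^2}<1$. Consequently $|e^{2itz}-U_t^2|\le t^2e^{-\Omega(d)}(1+S)$.

In (A.2), separate the term
$$\psi_1(y)=-\int_{|\xi|>\omega}e^{i\xi y}\sigma(\xi)\xi^{-2}\,d\xi,\qquad\|\psi_1\|_\infty\le Ke^{-\varrho\omega}.$$
For $|\xi|\le\omega$, replace $e^{i\xi y}$ by $e^{i\xi\mu}U_{\xi/2}^2$. Take the real part, and add the bound $e^{-\Omega(d)}(1+S)$ on the error. This gives a polynomial $P$ of degree at most $D$ with
$$\psi\le P+\psi_1,\qquad\mathbb E(P+\psi_1)\le\mathbb E\psi+e^{-\Omega(D)}.$$

For any $\eta>0$, the region $\{\sum_iP(y_i)\le n(\mathbb EP+\eta)\}$ has probability tending to one. By (13) and Hoeffding's lemma,
$$\mathbb E[1_{\mathcal R}N]\le e^{n(R-\ln2+\mathbb EP+\eta)}(\mathbb Ee^{\psi_1})^n\le\exp\big\{n\big(R-C+\eta+e^{-\Omega(D)}+\tfrac12\|\psi_1\|_\infty^2\big)\big\}.$$
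Hence $C-R_D\le Ke^{-2\varrho\omega}$. Now let $\beta\uparrow1$.

*Upper bound on $R_D$.* Fix $\beta>1$, and let $\omega=\beta\sqrt{2D}$. The orthonormal Hermite functions $\mathsf f_j$ are bounded by 1, and are eigenfunctions of the Fourier transform. Expanding $p(z)e^{-z^2/2}$ in them shows that every polynomial $p$ of degree at most $D$ satisfies
$$|\mathbb E\,pe^{i\omega y}|\le\sqrt{2\pi}\,\mathbb E|p|\sum_{j\le D}|\mathsf f_j(\omega)|\le e^{-\Omega(D)}\mathbb E|p|.\tag{A.3}$$
The last step follows by fixing $r<1$ close to 1 in Mehler's formula
$$\sum_jr^j\mathsf f_j(\omega)^2=(\pi(1-r^2))^{-1/2}e^{-\omega^2(1-r)/(1+r)}.$$

Next, insert (A.2) into $\mathbb E\,\psi e^{-i\omega y}$. All terms are $e^{-\Omega(\omega^2)}$, except that of $e^{i\xi y}$ with $\xi>\omega/2$. (For $|\xi|\le\omega/2$, apply Taylor's theorem to the characteristic function of $y$.) Substituting $\xi=\omega+u$, dominated convergence gives
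$$\omega e^{\varrho\omega}\,\mathbb E\,\psi e^{-i\omega y}\to-\int e^{(i\mu-\varrho)u-u^2/2}\,du\ne0.$$
So for a suitable phase $\vartheta$, we have $\mathbb E[\psi\cos(\omega y+\vartheta)]=e^{-\varrho\omega+o(\omega)}$.

By (A.3) and the Hahn–Banach theorem, this cosine can be changed by $e^{-\Omega(D)}$ in the supremum norm into a function $\zeta$ which is orthogonal, under $\varphi$, to all polynomials of degree at most $D$. For large $D$, it satisfies $|\zeta|\le2$ and
$$\Gamma\triangleq\mathbb E[\psi\zeta]=e^{-\varrho\omega+o(\omega)}.$$

For $0<\varepsilon\le1/4$, let $q'=(1+\varepsilon\zeta)\varphi$. This density matches $D$ moments of $\varphi$, lies between $\varphi/2$ and $2\varphi$, and has divergence at most $4\varepsilon^2$ from $\varphi$.

Group the Hermite expansion of a polynomial $f$ of degree at most $D$ by the set of variables involved. The groups are orthogonal under both $\varphi^n$ and $q'^n$, and each involves at most $D$ variables. Hence $\|f\|_{L^2(q'^n)}\le2^{D/2}\|f\|_{L^2(\varphi^n)}$. Gaussian hypercontractivity [10] gives $\|f\|_{L^4(\varphi^n)}\le3^{D/2}\|f\|_{L^2(\varphi^n)}$. If $G(\mathcal R_n)\to0$, then Lemma 1 shows that $q'^n(\mathcal R_n)$ stays bounded away from zero. The condition $\sum_iy_i>0$ is harmless, since $q'$ has mean $\mu$.

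The function $F(s)=\mathbb E_{q'}\ln(1+e^{-sy})$ is convex, and $F''$ is bounded below on $[\mu,3\mu]$. Since $\varphi(y)/(1+e^{2\mu y})$ is even, $F'(2\mu)=O(\varepsilon)$. For small $\varepsilon$, $F$ therefore has a minimizer $s^*>0$, and
$$F(s^*)\ge\mathbb E\psi+\varepsilon\Gamma-K\varepsilon^2,$$
where $K$ depends only on $c$.

For $s>s^*$, draw independent bits with $\Pr(x_i=1\mid y_i)=1/(1+e^{sy_i})$, where $\mathbf y\sim q'^n$. By the law of large numbers,
$$\tfrac1n\langle\mathbf x,\mathbf y\rangle\to-F'(s)<0,\qquad-\tfrac1n\ln\Pr(\mathbf x\mid\mathbf y)\to F(s)-sF'(s).$$
Letting $s\downarrow s^*$ shows that, with $q'^n$-probability tending to one, at least $e^{nF(s^*)-o(n)}$ vectors $\mathbf x$ satisfy $\langle\mathbf x,\mathbf y\rangle\le0$. With probability tending to one, also $\varphi^n\ge e^{-4\varepsilon^2n-o(n)}q'^n$. Thus
$$G(\mathcal R_n)\ge\exp\{n(R-C+\varepsilon\Gamma-K'\varepsilon^2)-o(n)\}.$$
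Choosing $\varepsilon=\Gamma/(2K')$ gives $C-R_D\ge\Gamma^2/(4K')$. Letting $\beta\downarrow1$ completes the proof. □
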